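\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newcommand{\T}{\mathrm{T}}
\newcommand{\sL}{\underline{\sigma}}
\newcommand{\sU}{\overline{\sigma}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}
\title{Exact Contraction Rates and Optimal Step-Sizes\\ for Primal-Dual Gradient Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case contraction rate of discrete-time primal-dual gradient optimization for smooth, strongly convex problems with linear constraints. For every choice of the step-sizes and the penalty parameter, explicit scalar inequalities are shown to be necessary and sufficient for contraction at a prescribed rate in a constant Riemannian metric, and the metric is given in closed form. We then optimize the rate $\tau$. Let $\kappa$ and $\chi$ be the condition numbers of the objective and of the Gram matrix of the constraints. For equality constraints, the best value of $1/(1-\tau)$ has order $\max\{\kappa,\sqrt{\kappa\chi}\}$, and state-dependent metrics do not improve it. For inequality constraints, it has order $\max\{\kappa,(\kappa\chi)^{2/3},\kappa^{1/2}\chi^{3/4}\}$, and we find the sharp asymptotic constant in each of the three regimes. The contraction analysis of Su, Shi and Sun gives the orders $\kappa\chi$ and $\kappa\chi^5$, respectively.
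\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} consider the linearly constrained problem
\begin{equation}\label{OP}
\min_{x\in\mathbb{R}^n}\ f(x)\qquad\text{s.t.}\quad A_1x=b_1,\quad A_2x\le b_2,
\end{equation}
with a smooth, strongly convex $f$ and $A_i\in\mathbb{R}^{p_i\times n}$. Stack the constraint data into $A\in\mathbb{R}^{p\times n}$ and $b\in\mathbb{R}^p$, and let $\Pi(\lambda_1,\lambda_2)=(\lambda_1,[\lambda_2]_+)$ on $\mathbb{R}^{p_1}\times\mathbb{R}^{p_2}$. Primal-Dual Gradient Optimization (PDGO) takes simultaneous descent and ascent steps, of sizes $\alpha,\beta>0$, on the classical augmented Lagrangian with penalty parameter $\gamma$:
\begin{subequations}\label{PDGO}
\begin{align}
\hat\lambda^k&=\Pi\big(\lambda^k+\gamma(Ax^k-b)\big),\\
x^{k+1}&=x^k-\alpha\big(\nabla f(x^k)+A^\T\hat\lambda^k\big),\\
\lambda^{k+1}&=\lambda^k+\tfrac{\beta}{\gamma}\big(\hat\lambda^k-\lambda^k\big).
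\end{align}
\end{subequations}
When $p_2=0$, the last line reads $\lambda^{k+1}=\lambda^k+\beta(Ax^k-b)$, and we also allow $\gamma=0$, the ordinary Lagrangian. Throughout, $\kappa$ and $\chi$ are the condition numbers of $f$ and $AA^\T$.

\subsection*{Background}

An iteration is contracting if each step shrinks the distance between any two trajectories by a factor $\tau<1$ \cite{LS}. This gives geometric convergence to the optimum. It also gives bounds under inexact updates and drifting data, which is why contraction of primal-dual methods is studied in its own right \cite{CJB,Dirren}. We call $1/(1-\tau)$ the \emph{time constant}. Two basic questions are which parameters make (\ref{PDGO}) contract at a given rate, and how small the time constant can be made.

\subsection*{Literature review}

In \cite{SSS}, Su, Shi and Sun carried the continuous-time analysis of \cite{QL} over to (\ref{PDGO}), using a constant metric. Their step-size conditions are sufficient. The rates they obtain satisfy $1-\tau^2\le1/(16\kappa\chi)$ for equality constraints with $\gamma=0$, and $1-\tau^2\le1/(432\kappa\chi^5)$ for inequality constraints (see Remark 4).

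In \cite{AS}, the equality constrained iteration was analyzed with and without a penalty, and the resulting time constant has order $\kappa\chi$ under our assumptions. The order $\kappa+\chi$ is known for its distributed counterpart EXTRA \cite{LiLin}. Numerical rate certificates were developed in \cite{VSL}, and a local speed-up of alternating descent-ascent was proved in \cite{ZWLG}. A different algorithm, synthesized in \cite{Oz}, has the rate of gradient descent when $\chi<\kappa/2$. In \cite{Salim}, it was shown that first-order methods need $\Omega(\sqrt{\kappa\chi}\log(1/\varepsilon))$ products with $A$ and $A^\T$ to reach accuracy $\varepsilon$, and this bound was attained by combining Nesterov and Chebyshev acceleration. Accelerated algorithms that allow nonsmooth terms appear in \cite{LG,CSR}.

In \cite{DKJ,DHDJ}, inequality constraints were covered through the proximal augmented Lagrangian. Quadratic constraints on the gradient and the proximal map gave sufficient conditions for the flow and its Euler discretization. Nonlinear constraints were treated in \cite{ML}, contraction of extrapolated splitting schemes in \cite{Dirren}, and a numerical search for a common Lyapunov matrix of the flow in \cite{LZN}. Exact rates were recently found for gradient tracking \cite{TCX}. We know of no earlier necessary and sufficient contraction condition for (\ref{PDGO}).

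\subsection*{Contribution}

Theorems 1 and 3 replace the two theorems of \cite{SSS} by necessary and sufficient conditions, valid for all parameters and all rates, with explicit metrics. Theorem 2 shows that for equality constraints the best time constant has order $\max\{\kappa,\sqrt{\kappa\chi}\}$. For $\chi\ge\kappa$, the plain iteration (\ref{PDGO}) thus matches the order of the lower bound of \cite{Salim} for all first-order methods. Theorem 4 shows that for inequality constraints the best time constant in a constant metric has order $\max\{\kappa,(\kappa\chi)^{2/3},\kappa^{1/2}\chi^{3/4}\}$, and it identifies the asymptotic constants.

Several tools are borrowed. The use of quadratic constraints with a decomposition along singular vectors follows \cite{LRP,DKJ,DHDJ,VSL}. Our sufficiency proofs are low-dimensional cases of the circle criterion and the Kalman--Yakubovich--Popov lemma \cite{Rantzer}, which we solve in closed form. The converse proofs draw on the link between quadratic stability and complex perturbations \cite{PD}, and on planar rotating examples such as those in \cite{GTD}.

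\subsection*{Outline}

Section II collects the assumptions and three short lemmas. Section III states the results, Section IV evaluates them on examples, and Section V concludes. The theorems are proved in the appendices.

\section{Preliminaries}

\subsection{Notational Conventions}

We write $\xi=(x,\lambda)$ and denote one step of (\ref{PDGO}) by $\xi^+=\varPhi(\xi)$. The prefix $\delta$ marks the difference of a quantity between two trajectories. The Euclidean norm is $\|\cdot\|$, $\operatorname{Lip}$ is the Euclidean Lipschitz constant, and $\|\xi\|_M^2=\xi^\T M\xi$. The closed disk in $\mathbb{C}$ whose diameter is the real interval $[s_1,s_2]$ is $\mathbb{D}[s_1,s_2]$. Finally, $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

\subsection{Contraction Theory}

As in \cite{SSS}, a Riemannian metric is a constant matrix $M\succ0$ unless stated otherwise. We say that $\varPhi$ \emph{has rate $\tau$ in $M$} if $\|\delta\xi^+\|_M\le\tau\|\delta\xi\|_M$ for all pairs of states.

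\textit{Lemma 1:} Let $\varPhi$ have rate $\tau$ in $M$. Then $\operatorname{Lip}(\varPhi^k)\le C\tau^k$, where $C^2$ is the condition number of $M$. Moreover, $\Theta^\T M\Theta\preceq\tau^2M$ for every convex combination $\Theta$ of Jacobians of $\varPhi$.

\textit{Proof:} The first claim follows by iterating and comparing norms. Each Jacobian has operator norm at most $\tau$ with respect to $\|\cdot\|_M$, and operator norms are convex. \eop

The fixed points of $\varPhi$ are the KKT pairs of (\ref{OP}). Hence, for $\tau<1$, there is a unique such pair $\xi^*$, and $\|\xi^k-\xi^*\|\le C\tau^k\|\xi^0-\xi^*\|$.

The next lemma lets a real symmetric matrix imitate a complex number on one vector.

\textit{Lemma 2:} Identify $\mathbb{R}^2$ with $\mathbb{C}$. Let $e\in\mathbb{D}[s_1,s_2]$, $s_0=(s_1+s_2)/2$ and $w\neq0$. The real-linear map
\[
E\zeta=s_0\zeta+(e-s_0)(w/\bar w)\,\bar\zeta
\]
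is symmetric, has eigenvalues $s_0\pm|e-s_0|\in[s_1,s_2]$, and satisfies $Ew=ew$. It is diagonal if $(e-s_0)w/\bar w$ is real. Replacing $w$ by $\ii w$ replaces $E$ by $2s_0I-E$.

\textit{Proof:} For $|o|=1$, the map $\zeta\mapsto o\bar\zeta$ is a reflection, and it is diagonal for $o=\pm1$. The other claims follow by substitution. \eop

\subsection{Optimization}

Fix $0<\mu<L$ and $0<\sL\le\sU$, and put $\kappa=L/\mu$ and $\chi=\sU/\sL$.

\textit{Assumption 1:} The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz.

\textit{Assumption 2:} $\sL I\preceq AA^\T\preceq\sU I$.

A problem of any dimension that satisfies both assumptions is called \emph{admissible}. For $\sigma\in[\sL,\sU]$ we abbreviate
\[
e_1=1-\alpha\mu,\quad e_2=1-\alpha L,\quad e_3=1-\beta/\gamma,\quad d=e_1-e_2,\quad g=\alpha\gamma\sigma,\quad m=\alpha\beta\sigma,
\]
where $e_3$ is used only when $\gamma>0$.

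\textit{Lemma 3:} For an admissible problem, any two trajectories of (\ref{PDGO}) satisfy
\begin{subequations}
\begin{align}
\big\langle\delta x^++\alpha A^\T\delta\hat\lambda-e_1\delta x,\ \delta x^++\alpha A^\T\delta\hat\lambda-e_2\delta x\big\rangle&\le0,\label{qcf}\\
\big\langle\delta\hat\lambda,\ \delta\hat\lambda-\delta\lambda-\gamma A\delta x\big\rangle&\le0.\label{qcp}
\end{align}
\end{subequations}

\textit{Proof:} The left side of (\ref{qcf}) equals $\alpha^2\langle\delta\nabla f-\mu\delta x,\delta\nabla f-L\delta x\rangle$, which is nonpositive under Assumption 1 \cite[Thm.~2.1.12]{Nes}. Inequality (\ref{qcp}) is the firm nonexpansiveness of the projection $\Pi$. \eop

By the singular value decomposition, there are orthonormal coordinates in which $(Ax)_j=\sqrt{\sigma_j}\,x_j$ for $j\le p$, with $\sigma_j\in[\sL,\sU]$. In these coordinates, all our metrics have the form
\begin{equation}\label{metric}
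\|\delta\xi\|_M^2=\sum_{j\le p}V_{\sigma_j}(\delta x_j,\delta\lambda_j)+c_0\sum_{j>p}\delta x_j^2,\qquad c_0=\frac{\tau^2-e_1e_2}{2\tau^2},
\end{equation}
where each $V_\sigma$ is a quadratic form in two variables. If $|e_1|,|e_2|<\tau$, then $c_0>0$, and for all real $x,x^+$,
\begin{multline}\label{kernel}
(x^+-e_1x)(x^+-e_2x)-c_0\big((x^+)^2-\tau^2x^2\big)\\
=\frac{(\tau-e_1)(\tau-e_2)(\tau x+x^+)^2+(\tau+e_1)(\tau+e_2)(\tau x-x^+)^2}{4\tau^2}\ge0 .
\end{multline}
This inequality handles the coordinates $j>p$.

\textit{Remark 1:} The forms $V_\sigma$ below are positive definite and continuous in $\sigma$. The constant $C$ of Lemma 1 is therefore bounded in terms of $\mu,L,\sL,\sU,\alpha,\beta,\gamma,\tau$, independently of the dimension.

\section{Main Results}

Fix $\alpha,\beta,\gamma$. Let $\tau_{EC}$ be the infimum of all $\tau$ such that, for every admissible problem with only equality constraints, $\varPhi$ has rate $\tau$ in some metric. The metric may depend on the problem. Define $\tau_{IEC}$ in the same way for problems with only inequality constraints. The best achievable gaps are
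\[
\epsilon_{EC}=\sup_{\alpha,\beta>0,\ \gamma\ge0}(1-\tau_{EC}),\qquad
\epsilon_{IEC}=\sup_{\alpha,\beta,\gamma>0}(1-\tau_{IEC}).
\]

\subsection{Equality Constrained Optimization}

Let $p_2=0$. Introduce the polynomial $P_e(z)=(z-e)(z-1)+g(z-1)+m$ and, for $i=1,2$, the numbers
\[
u_i=P_{e_i}(\tau),\qquad v_i=2\big(\tau^2-P_{e_i}(0)\big),\qquad w_i=P_{e_i}(-\tau).
\]

\textit{Theorem 1:} Let $\alpha,\beta,\tau>0$ and $\gamma\ge0$. Then $\tau_{EC}<\tau$ if and only if, for all $\sigma\in[\sL,\sU]$ and $i=1,2$,
\begin{equation}\label{EC}
|e_i|<\tau,\qquad u_i,v_i,w_i>0,\qquad c:=\big(\sqrt{u_1w_2}-\sqrt{u_2w_1}\big)^2<v_1v_2 .
\end{equation}
In that case $\varPhi$ has rate $\tau$ in the metric (\ref{metric}) with
\begin{equation}\label{VEC}
16\tau^4V_\sigma(x,\lambda)=(u_1v_2+u_2v_1)\zeta_1^2+2c\,\zeta_1\zeta_2+(v_1w_2+v_2w_1)\zeta_2^2,
\qquad\zeta_{1,2}=x+\frac{(1\pm\tau)\lambda}{\beta\sqrt\sigma}.
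\end{equation}
If $\tau<\tau_{EC}$, there is an admissible problem with $n=2$ for which $\sup_k\tau^{-k}\operatorname{Lip}(\varPhi^k)=\infty$.

\textit{Remark 2:} The last statement excludes a rate below $\tau_{EC}$ in every distance that is uniformly equivalent to the Euclidean one. This includes state-dependent Riemannian and Finsler metrics with uniform upper and lower bounds.

\textit{Theorem 2:} Let $N_{EC}=\max\{\kappa,\sqrt{\kappa\chi}\}$. The parameters
\begin{equation}\label{tuneEC}
\alpha=\frac{3}{4\mu N_{EC}},\qquad\beta=\frac1{2\alpha\sU},\qquad\gamma=2\beta
\end{equation}
give $\tau_{EC}<1-1/(4N_{EC})$, while $\epsilon_{EC}\le3/N_{EC}$. For $\gamma=0$, all step-sizes give $\tau_{EC}\ge1-1/(\kappa\chi)$.

\subsection{Inequality Constrained Optimization}

Let $\gamma>0$. When $|e_1|,|e_2|,|e_3|<\tau$, put
\[
r_i=\frac{\tau-e_i}{\tau+e_i},\qquad\eta=\frac{1-\tau}{1+\tau},\qquad h=\frac{g\,(\tau+e_3)}{(1+\tau)(\tau+e_2)} .
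\]
The metric is built from the matrices
\[
S_2=\begin{bmatrix}1&1\\1&1+\frac dg\end{bmatrix},\quad
S_1=-\begin{bmatrix}\frac{e_1+e_2}2&e_3\\e_1&e_3+\frac{d(1+e_3)}{2g}\end{bmatrix},\quad
S_0=\begin{bmatrix}e_1e_2&e_1e_3\\e_1e_3&e_3^2+\frac{de_3}g\end{bmatrix}
\]
and $B_\pm=\tau^2S_2\pm\tau(S_1+S_1^\T)+S_0$, through
\[
\Delta=\sqrt{\det B_+\det B_-},\qquad T=\tr(J^\T B_+JB_-)+2\Delta,\qquad
W=\frac{2\tau(e_1-e_3)}{T}\big(B_+JB_-+\Delta J\big).
\]

\textit{Theorem 3:} Let $\alpha,\beta,\gamma,\tau>0$. Then $\tau_{IEC}<\tau$ if and only if $|e_1|,|e_2|,|e_3|<\tau$ and, for the two values $\sigma\in\{\sL,\sU\}$,
\begin{equation}\label{IEC}
\frac{\eta r_2}{r_3}<h<1,\qquad r_3(hr_3+\eta)-r_1(h+r_2)<2\sqrt{(1-h)\,r_1r_3\,(hr_3-\eta r_2)} .
\end{equation}
In that case, for every admissible problem (\ref{OP}), including those with both kinds of constraints, $\varPhi$ has rate $\tau$ in the metric (\ref{metric}) with
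\begin{equation}\label{VIEC}
V_\sigma(x,\lambda)=\omega^\T M_\sigma\omega,\qquad
\omega=\begin{bmatrix}x\\ \alpha\gamma\sqrt\sigma\,\lambda/\beta\end{bmatrix},\qquad
M_\sigma=\frac1{2\tau^2}\Big(\frac{W+W^\T}2+\tau^2S_2-S_0\Big).
\end{equation}

Taking $\tau=1$ in Theorems 1 and 3 gives the exact sets of contracting parameters. The next result optimizes the rate over the second set.

\textit{Theorem 4:} Let $N=\max\{\kappa,(\kappa\chi)^{2/3},\kappa^{1/2}\chi^{3/4}\}$ and $K=\min\{N,\kappa\sqrt\chi\}$. The parameters
\begin{equation}\label{tuneIEC}
\alpha=\frac1{2\mu K},\qquad\beta=\frac{\mu\sqrt K}{\sU},\qquad\gamma=\frac{2\mu K}{\sU}
\end{equation}
give $\tau_{IEC}<1-1/(6N)$, while $\epsilon_{IEC}\le6/N$. Moreover, along any sequence of pairs $(\kappa,\chi)$,
\begin{equation}\label{asym}
\epsilon_{IEC}=(1+o(1))\times
\begin{cases}
2\,\kappa^{-1},&\text{if }\chi/\sqrt\kappa\to0,\\[2pt]
\frac32\,(\kappa\chi)^{-2/3},&\text{if }\chi/\sqrt\kappa\to\infty\text{ and }\chi/\kappa^2\to0,\\[2pt]
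\frac{64}{27}\,\kappa^{-1/2}\chi^{-3/4},&\text{if }\chi/\kappa^2\to\infty .
\end{cases}
\end{equation}

\textit{Remark 3:} In the first regime, PDGO asymptotically matches optimally tuned gradient descent on an unconstrained problem. In the other two, inequality constraints cost an unbounded factor over equality constraints. The converse parts of Theorems 3 and 4 concern constant metrics, the setting of \cite{SSS}. They do not exclude a better rate in a state-dependent metric, or faster convergence of individual trajectories to $\xi^*$.

\textit{Remark 4:} In this remark only, $c,c_1,c_3$ are the constants of \cite{SSS}. Both rates there are given by $1-\tau^2=\frac{1-c}{c}\alpha\beta\sL$ with $c\le1$. In the equality case $c^2\ge4\alpha\beta\sL\kappa\chi$. In the inequality case $c^3\ge64c_1^2c_3\ge64\alpha\beta\sL\kappa\chi^5$. Maximizing over $c$ gives the bounds quoted in Section I.

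\section{Numerical Examples}

The values below are evaluations of the formulas above; no simulation is involved. We take $\mu=\sU=1$.

\subsection{Equality Constrained Optimization}

Let $\kappa=10^2$ and $\chi=10^4$. The choice (\ref{tuneEC}) gives $1-\tau_{EC}>2.5\times10^{-4}$. Without a penalty term, the gap is at most $10^{-6}$. The gap in \cite[Thm.~1]{SSS} is below $10^{-7}$.

\subsection{Inequality Constrained Optimization}

Let $\kappa=\chi=10^3$, so that $N=K=10^4$. The choice (\ref{tuneIEC}) is $\alpha=5\times10^{-5}$, $\beta=100$, $\gamma=2\times10^4$. It gives $1-\tau_{IEC}>1.6\times10^{-5}$, whereas the gap in \cite[Thm.~2]{SSS} is below $10^{-20}$.

For an exact threshold, let $L=13$, $\alpha=1/13$, $\beta=\gamma$ and $\tau=1$. Then $r_1=1/25$, $r_2=r_3=1$ and $h=\beta\sigma/26$, and the last inequality in (\ref{IEC}) becomes $24h-1<10\sqrt{h(1-h)}$. Thus $\tau_{IEC}<1$ exactly when $\beta<(37+20\sqrt3)/13\approx5.51$.

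\section{Conclusion}

We have characterized the worst-case contraction rate of PDGO in constant metrics for all step-sizes and penalty parameters, and have given tunings that are optimal up to absolute constants. With equality constraints, no uniformly equivalent metric yields a better rate. Whether state-dependent metrics improve the exponents $2/3$ and $3/4$ for inequality constraints is left open.

\appendices
\section{Proof of Theorem 1}

\emph{Step 1: (\ref{EC}) implies rate $\tau$.} The form (\ref{VEC}) is positive definite, because
\[
(u_1v_2+u_2v_1)(v_1w_2+v_2w_1)\ge v_1v_2(u_1w_2+u_2w_1)>c^2 .
\]
Fix $j\le p$ and put $\sigma=\sigma_j$, $y_0=\delta\lambda_j/(\beta\sqrt\sigma)$, $y_1=y_0+\delta x_j$ and $y_2=y_1+\delta x_j^+$. The dual update gives $y_1=\delta\lambda_j^+/(\beta\sqrt\sigma)$. So $\zeta_{1,2}=y_1\pm\tau y_0$ and $\zeta_{1,2}^+=y_2\pm\tau y_1$. Let
\[
Y_0=y_2+2\tau y_1+\tau^2y_0,\qquad Y_1=y_2-\tau^2y_0,\qquad Y_2=y_2-2\tau y_1+\tau^2y_0 .
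\]
Then
\[
(\zeta_1^+)^2-\tau^2\zeta_1^2=Y_0Y_1,\qquad(\zeta_2^+)^2-\tau^2\zeta_2^2=Y_1Y_2,\qquad
2(\zeta_1^+\zeta_2^+-\tau^2\zeta_1\zeta_2)=Y_0Y_2+Y_1^2 .
\]
The $j$-th coordinate of the $i$-th vector in (\ref{qcf}) is $F_i=\delta x_j^++(g-e_i)\delta x_j+my_0$. This is $P_{e_i}(z)$ with $1,z,z^2$ replaced by $y_0,y_1,y_2$. Comparing the values at $\pm\tau$ and the leading coefficients shows that
\begin{equation}\label{cayley}
4\tau^2P_{e_i}(z)=u_i(z+\tau)^2+v_i(z^2-\tau^2)+w_i(z-\tau)^2 .
\end{equation}
Hence $4\tau^2F_i=u_iY_0+v_iY_1+w_iY_2$, and
\[
16\tau^4\big(F_1F_2-V_\sigma^++\tau^2V_\sigma\big)=\big(\sqrt{u_1u_2}\,Y_0+\sqrt{w_1w_2}\,Y_2\big)^2+(v_1v_2-c)Y_1^2\ge0 .
\]
Sum this over $j\le p$ and add (\ref{kernel}) for $j>p$. It follows that $\|\delta\xi^+\|_M^2-\tau^2\|\delta\xi\|_M^2$ is at most the left side of (\ref{qcf}), and so is nonpositive. By compactness of $[\sL,\sU]$, (\ref{EC}) persists for slightly smaller $\tau$. Thus $\tau_{EC}<\tau$.

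Now let $\hat\tau$ be the largest of $|e_1|$, $|e_2|$ and the moduli of the roots of $P_e$, over all $e\in\mathbb{D}[e_2,e_1]$ and $\sigma\in[\sL,\sU]$.

\emph{Step 2: $\hat\tau<\tau$ implies (\ref{EC}).} The real monic quadratics $P_{e_i}$ have their roots in $|z|<\tau$, so $u_i,v_i,w_i>0$. For $s>0$, define $z$ by $(z-\tau)/(z+\tau)=\ii\sqrt s$. Then $|z|=\tau$ and $z\ne1$. We have $P_e(z)=(z-1)(e_z-e)$ with $e_z=z+g+m/(z-1)$, and $e_z\notin\mathbb{D}[e_2,e_1]$ since $\hat\tau<\tau$. Therefore
\[
\re\big(P_{e_1}(z)\overline{P_{e_2}(z)}\big)=|z-1|^2\re\big((e_z-e_1)\overline{(e_z-e_2)}\big)>0 .
\]
By (\ref{cayley}), this says $(u_1-w_1s)(u_2-w_2s)+v_1v_2s>0$. The choice $s=\sqrt{u_1u_2/(w_1w_2)}$ gives $c<v_1v_2$.

\emph{Step 3: a worst-case problem for $\tau<\hat\tau$.} If $|e_i|>\tau$ for $i=1$ or $2$, take $f=\frac{1-e_i}{2\alpha}\|x\|^2$ and $A=[\sqrt{\sU}\ \ 0]$. The second coordinate of $x$ is multiplied by $e_i$ at each step, so $\operatorname{Lip}(\varPhi^k)\ge|e_i|^k$.

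Otherwise, by continuity of roots, there are a $\sigma$, an interior point $e$ of $\mathbb{D}[e_2,e_1]$, and a root $z$ of $P_e$ with $|z|>\tau$. Here $z\ne1$, because $P_e(1)=m$. Take $A=\sqrt\sigma I_2$ and $b=0$, identify $\mathbb{R}^2$ with $\mathbb{C}$, and use $y=\lambda/(\beta\sqrt\sigma)$. At a point where $I-\alpha\nabla^2f=E$, the Jacobian of $\varPhi$ is
\[
(x,y)\mapsto(Ex-gx-my,\ x+y).
\]
Let $E_k$ be given by Lemma 2 for $e$ and $w=z^k(z-1)$. Its spectrum lies in $(e_2,e_1)$. Since $P_e(z)=0$, the Jacobian with $E=E_k$ maps $z^k(z-1,1)$ to $z^{k+1}(z-1,1)$. We construct an $f$ whose trajectories meet these Jacobians in order.

Each complex number is a root of $P_{e_0}$ for at most one $e_0$. We can therefore choose $e_0\in(e_2,e_1)$ such that $P_{e_0}$ has a root $z_0$ that is neither zero nor a root of unity. For $f_0=\frac{1-e_0}{2\alpha}\|x\|^2$ and any $R>0$, the sequence $Rz_0^k(z_0-1,1)$ is a trajectory. Choose $R_1,R_2,\dots$ growing so fast that the points
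\[
x_{l,k}=R_lz_0^k(z_0-1),\qquad0\le k<l,
\]
are distinct and have no finite accumulation point. Surround them by pairwise disjoint closed balls of radii $\varrho_{l,k}\le1$.

Fix a smooth $\vartheta:\mathbb{R}\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Define $f$ by adding to $f_0$, on each ball, the smooth function
\[
\frac1{2\alpha}\,\vartheta\Big(\varepsilon\ln\frac{\|x-x_{l,k}\|}{\varrho_{l,k}}\Big)\,(x-x_{l,k})^\T(e_0I-E_k)(x-x_{l,k}).
\]
The first and second derivatives of the cutoff factor are $O(\varepsilon/\|x-x_{l,k}\|)$ and $O(\varepsilon/\|x-x_{l,k}\|^2)$. Hence
\[
I-\alpha\nabla^2f=(1-\vartheta)e_0I+\vartheta E_k+O(\varepsilon)
\]
uniformly on all balls. The eigenvalues of $E_k$ do not depend on $k$, so $f$ satisfies Assumption 1 for small $\varepsilon>0$. At $x_{l,k}$ we have $\nabla f=\nabla f_0$ and $I-\alpha\nabla^2f=E_k$. The first $l$ steps of the $l$-th trajectory are thus unchanged, and the Jacobian of $\varPhi^l$ at its initial point multiplies $(z-1,1)$ by $z^l$. This gives $\operatorname{Lip}(\varPhi^l)\ge|z|^l$ for all $l$.

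Step 3 and Lemma 1 give $\hat\tau\le\tau_{EC}$, and Steps 1 and 2 give $\tau_{EC}\le\hat\tau$. So $\tau_{EC}=\hat\tau$, and all claims follow. \eop

\section{Proof of Theorem 2}

Write $\tau=1-\epsilon$. First take (\ref{tuneEC}) and $\epsilon=1/(4N_{EC})$. Then $e_1=1-3\epsilon$, $e_2=1-3\kappa\epsilon\ge1/4$, $d<3\kappa\epsilon\le3/4$, $g=2m$ and $1/(2\chi)\le m\le1/2$. In particular $|e_i|<\tau$. Since $m(1-2\epsilon)\ge1/(4\chi)\ge4\kappa\epsilon^2$ and $\tau+e_2\ge1$, we have
\[
u_2=m(1-2\epsilon)-(3\kappa-1)\epsilon^2\in(\kappa\epsilon^2,m),\qquad
w_2=(\tau+e_2)(1+\tau)-m(1+2\tau)\in[\tfrac12,4].
\]
Further, $u_1=u_2+\epsilon d$, $w_1=w_2+(1+\tau)d$, $v_1=2(\epsilon+\epsilon^2+m)$ and $v_2=v_1+2d$. Therefore
\[
c=\frac{d^2\big(\epsilon w_2-(1+\tau)u_2\big)^2}{(\sqrt{u_1w_2}+\sqrt{u_2w_1})^2}
\le\frac{d^2\max\{\epsilon w_2,2u_2\}^2}{4u_2w_2}
\le d^2\max\Big\{\frac{\epsilon^2}{u_2},2u_2\Big\}
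\le d\max\{3\epsilon,2m\}<v_1v_2 .
\]
So (\ref{EC}) holds.

Now let the parameters be arbitrary, with $\tau_{EC}<\tau<1$. From $|e_i|<\tau$ we get $\alpha\mu>\epsilon$ and $\alpha L<2$, so $\epsilon<2/\kappa$. The roots of $P_{e_2}$ lie in $|z|<\tau$, so $m=P_{e_2}(1)\in(\epsilon^2,4)$ for every $\sigma$. Also, $u_2>0$ gives
\begin{equation}\label{mlow}
\alpha\beta\sL>\epsilon(\alpha L-\epsilon)>(\kappa-1)\epsilon^2 .
\end{equation}
Hence $\kappa\epsilon^2<2\alpha\beta\sL<8/\chi$, and $\epsilon<3/N_{EC}$.

If $\gamma=0$, then $v_1>0$ gives $\alpha\beta\sU<\tau^2-e_1<\alpha\mu-\epsilon<(\alpha L-\epsilon)/\kappa$. Together with (\ref{mlow}), this yields $\epsilon<1/(\kappa\chi)$. \eop

\section{Proof of Theorem 3}

\emph{Step 1: an equivalent form of (\ref{IEC}).} Assume $|e_i|<\tau$ for $i=1,2,3$, and define
\[
Q(t)=\big(\tau^2+e_3-(1+e_3)t\big)\big(\tau^2+e_1e_2-(e_1+e_2)t\big)+g(t-e_1)\big(\tau^2+e_3^2-2e_3t\big).
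\]
Its coefficient of $t^2$ is $q_2=(1+e_3)(e_1+e_2)-2ge_3$. The substitution $t=\tau(1-s)/(1+s)$ maps $s\in[0,\infty]$ onto $[-\tau,\tau]$, and it gives
\begin{align}
(1+s)^2Q(t)&=Q(-\tau)s^2+\big(Q(\tau)+Q(-\tau)-4\tau^2q_2\big)s+Q(\tau)\label{Qs}\\
&=(1+\tau)(\tau+e_1)(\tau+e_2)(\tau+e_3)\,R_h(s),\nonumber
\end{align}
where
\begin{align}
R_h(s)&=(s-\eta r_3)(s+r_1r_2)+h(r_1-s)(s+r_3^2)\label{R}\\
&=(1-h)s^2-\big(r_3(hr_3+\eta)-r_1(h+r_2)\big)s+r_1r_3(hr_3-\eta r_2).\nonumber
\end{align}
A quadratic $k_2s^2+k_1s+k_0$ with $k_0,k_2>0$ is positive on $[0,\infty)$ exactly when $k_1>-2\sqrt{k_0k_2}$. So (\ref{IEC}) says that $Q>0$ on $[-\tau,\tau]$. Since $Q$ is affine in $\sigma$, this holds at $\sL$ and $\sU$ if and only if it holds for all $\sigma\in[\sL,\sU]$. By (\ref{Qs}), it is also equivalent to
\begin{equation}\label{Qroot}
Q(\pm\tau)>0,\qquad\big(\sqrt{Q(\tau)}+\sqrt{Q(-\tau)}\big)^2>4\tau^2q_2 .
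\end{equation}

\emph{Step 2: sufficiency.} Add $d\alpha/\gamma$ times (\ref{qcp}) to (\ref{qcf}), and expand the inner products in the coordinates of (\ref{metric}). For $j\le p$, put $\sigma=\sigma_j$ and
\[
x=\delta x_j,\qquad y=\alpha\gamma\sqrt\sigma\,\delta\lambda_j/\beta,\qquad\ell=\alpha\sqrt\sigma\,\delta\hat\lambda_j,\qquad\omega=(x,y)^\T .
\]
The dual update gives $\ell=y^+-e_3y$ and $\alpha\sqrt\sigma(\delta\hat\lambda_j-\delta\lambda_j)=y^+-y$. The $j$-th term of the sum is therefore
\begin{align*}
S&=(x^++\ell-e_1x)(x^++\ell-e_2x)+\tfrac dg\,\ell(y^+-y)-d\,\ell x\\
&=(x^+-e_1x+y^+-e_3y)^2+d\,x(x^+-e_1x)+\tfrac dg(y^+-e_3y)(y^+-y)\\
&=(\omega^+)^\T S_2\omega^++2(\omega^+)^\T S_1\omega+\omega^\T S_0\omega .
\end{align*}
In view of (\ref{kernel}), it suffices to prove that $S\ge V_\sigma^+-\tau^2V_\sigma$ and $M_\sigma\succ0$.

With $z=\pm\tau$, we have
\[
B_\pm=\begin{bmatrix}(z-e_1)(z-e_2)&(z-e_1)(z-e_3)\\(z-e_1)(z-e_3)&(z-e_3)^2+\frac dg(z-e_3)(z-1)\end{bmatrix},\qquad
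\det B_\pm=\frac dg\,Q(\pm\tau).
\]
So $B_\pm\succ0$. For symmetric $2\times2$ matrices, $\tr(J^\T B_+JB_-)=\det B_++\det B_--\det(B_+-B_-)$. Here
\[
\det(B_+-B_-)=4\tau^2\det(S_1+S_1^\T)=4\tau^2\Big(\frac dgq_2-(e_1-e_3)^2\Big).
\]
By (\ref{Qroot}), it follows that
\begin{equation}\label{Tbig}
T-4\tau^2(e_1-e_3)^2=\frac dg\Big[\big(\sqrt{Q(\tau)}+\sqrt{Q(-\tau)}\big)^2-4\tau^2q_2\Big]>0 .
\end{equation}

Let $H=B_+^{1/2}JB_-^{1/2}$ have singular values $s_1,s_2$. Then $s_1s_2=\Delta$ and $(s_1+s_2)^2=T$. The matrix $\Delta H^{-\T}$ has the same singular vectors as $H$, with $s_1$ and $s_2$ exchanged. So $H+\Delta H^{-\T}$ has norm $\sqrt T$. By (\ref{Tbig}), the matrix
\[
B_+^{-1/2}WB_-^{-1/2}=\frac{2\tau(e_1-e_3)}T\big(H+\Delta H^{-\T}\big)
\]
has norm less than one. Hence $\left[\begin{smallmatrix}B_+&W\\W^\T&B_-\end{smallmatrix}\right]\succ0$.

The skew-symmetric part of $W$ is $\frac12\tr(J^\T W)J=\tau(e_1-e_3)J=\tau(S_1-S_1^\T)$. Thus (\ref{VIEC}) means
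\[
W=S_0-\tau^2S_2+\tau(S_1-S_1^\T)+2\tau^2M_\sigma .
\]
Writing $\omega=\omega_1+\omega_2$ and $\omega^+=\tau(\omega_1-\omega_2)$, we obtain
\[
S-V_\sigma^++\tau^2V_\sigma=\omega_1^\T B_+\omega_1+2\omega_1^\T W\omega_2+\omega_2^\T B_-\omega_2>0
\]
for every $(\omega,\omega^+)\ne0$ in $\mathbb{R}^4$. In particular, take $\omega^+=D\omega$ with $D=\operatorname{diag}(e_1,e_3)$. Then $S=0$, so $DM_\sigma D\prec\tau^2M_\sigma$. Since $D/\tau$ has spectral radius less than one, Lyapunov's theorem gives $M_\sigma\succ0$.

Therefore $\varPhi$ has rate $\tau$. The conditions of the theorem are open in $\tau$, so $\tau_{IEC}<\tau$.

\emph{Step 3: necessity.} Let $\tau_{IEC}<\tau'<\tau$. For $f=\frac{1-e_i}{2\alpha}\|x\|^2$ with $i=1,2$, the Jacobian on the open set where $\lambda+\gamma(Ax-b)<0$ is $\operatorname{diag}(e_iI,e_3I)$. So $|e_1|,|e_2|,|e_3|<\tau$.

Suppose that $Q(t)\le0$ for some $\sigma$ and some $t\in[-\tau,\tau]$. Take $z$ with $|z|=\tau$ and $\re z=t$, and let
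\[
G=\big|z-\tfrac{e_1+e_2}2\big|^2-\tfrac{d^2}4=\tau^2+e_1e_2-(e_1+e_2)t>0 .
\]
As $e$ ranges over $\mathbb{D}[e_2,e_1]$, the number $1/(z-e)$ ranges over the disk with center $(\bar z-\frac{e_1+e_2}2)/G$ and radius $d/(2G)$. Its least real part is $(t-e_1)/G$. For the minimizing $e$,
\[
F:=\frac{z-1}{z-e_3}+\frac g{z-e}\qquad\text{satisfies}\qquad\re F=\frac{Q(t)}{G\,|z-e_3|^2}\le0 .
\]
Consequently $\psi=1/(1-F)$ lies in $\mathbb{D}[0,1]$.

Take the two constraints $\sqrt\sigma\,x\le0$ on $\mathbb{R}^2=\mathbb{C}$, and use $y=\alpha\gamma\sqrt\sigma\lambda/\beta$. At a point where $I-\alpha\nabla^2f=E$ and $\Pi$ has Jacobian $\varPsi$, the Jacobian of $\varPhi$ is
\[
\Theta(E,\varPsi):\ (x,y)\mapsto(Ex-\ell,\ e_3y+\ell),\qquad\ell=\varPsi\big((1-e_3)y+gx\big).
\]
For $\ell_0\ne0$, let $\omega_0=(x_0,y_0)=\big(-\ell_0/(z-e),\ \ell_0/(z-e_3)\big)$. Then $(1-e_3)y_0+gx_0=(1-F)\ell_0$. Lemma 2 provides $E$ with $Ex_0=ex_0$, and $\varPsi$ with $\varPsi\big((1-F)\ell_0\big)=\psi(1-F)\ell_0=\ell_0$. Their spectra lie in $[e_2,e_1]$ and $[0,1]$. Choose the argument of $\ell_0$ so that $\varPsi$ is diagonal. With $E'=(e_1+e_2)I-E$ and $\varPsi'=I-\varPsi$, Lemma 2 gives
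\begin{equation}\label{rot}
\Theta(E,\varPsi)\,\omega_0=z\omega_0,\qquad\Theta(E',\varPsi')\,(\ii\omega_0)=\ii z\omega_0 .
\end{equation}

Let $o_1,o_2$ be orthonormal eigenvectors of $E$, and hence of $E'$. Set
\[
f(x)=\phi(o_1^\T x)+\phi(o_2^\T x),\qquad\phi(s)=\tfrac{L+\mu}4s^2+\tfrac{L-\mu}2\cos s .
\]
The range of $\phi''$ is $[\mu,L]$. So the problem is admissible, and both $E$ and $E'$ occur as values of $I-\alpha\nabla^2f$. At each $x$, all four diagonal matrices with entries in $\{0,1\}$ occur as Jacobians of $\Pi$ when $\lambda$ varies. Since $\Theta$ is affine in $\varPsi$, both matrices in (\ref{rot}) are convex combinations of Jacobians of $\varPhi$.

For this problem, $\varPhi$ has rate $\tau'$ in some metric $M$. By Lemma 1,
\[
\tau^2\big(\|\omega_0\|_M^2+\|\ii\omega_0\|_M^2\big)=\|z\omega_0\|_M^2+\|\ii z\omega_0\|_M^2\le(\tau')^2\big(\|\omega_0\|_M^2+\|\ii\omega_0\|_M^2\big).
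\]
The equality holds because the cross terms cancel when $z$ is split into real and imaginary parts. This contradicts $\tau'<\tau$. So $Q>0$ on $[-\tau,\tau]$, and (\ref{IEC}) follows from Step 1. \eop

\section{Proof of Theorem 4}

The three terms defining $N$ are the largest for $\chi\le\sqrt\kappa$, for $\sqrt\kappa\le\chi\le\kappa^2$, and for $\chi\ge\kappa^2$, respectively. Write $\epsilon=1-\tau=2\eta/(1+\eta)$.

\emph{Step 1: the tuning (\ref{tuneIEC}).} Inspection of the three ranges gives
\[
\kappa\le K\le N,\qquad N\ge\kappa\chi/\sqrt K,\qquad N\ge K^{3/2}/\kappa .
\]
Let $\epsilon=1/(6N)$ and $a_i=\tau-e_i$. Then $1/\chi\le g\le1$, $1/2\le e_i<1$, and
\[
a_1\ge\frac1{3K},\qquad\frac\kappa{3K}\le a_2\le\frac\kappa{2K},\qquad\frac1{3\sqrt K}\le a_3\le\frac1{2\sqrt K}.
\]
Expanding $Q$ at $\tau$ gives
\[
Q(\tau-s)=q_2s^2+\big[(1+e_3)a_1a_2-\epsilon a_3(e_1+e_2)+g(2e_3a_1-a_3^2)\big]s+a_1a_3(ga_3-\epsilon a_2).
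\]
All three coefficients are positive. Indeed, $q_2\ge1-e_3>0$ and $2e_3a_1\ge1/(3K)>a_3^2$, while
\[
(1+e_3)a_1a_2\ge\frac\kappa{6K^2}\ge\frac1{6N\sqrt K}\ge\epsilon a_3(e_1+e_2),\qquad
ga_3\ge\frac1{3\chi\sqrt K}>\frac\kappa{12NK}\ge\epsilon a_2 .
\]
So $Q>0$ on $[-\tau,\tau]$, and Theorem 3 gives $\tau_{IEC}<1-1/(6N)$.

\emph{Step 2: necessary inequalities.} Let the parameters be arbitrary, with $\tau_{IEC}<\tau<1$. From now on, $h$ denotes the value at $\sU$; the value at $\sL$ is $h/\chi$. Put $\nu=r_3^2/r_1$ and $t_i=r_i/(1+r_i)=(\tau-e_i)/(2\tau)$. The relation $1-e_2=\kappa(1-e_1)$ becomes
\begin{equation}\label{rel}
t_2=\kappa t_1+(\kappa-1)\frac\eta{1-\eta}.
\end{equation}
Since $t_2<1$, we get $\eta<1/\kappa$. Also $r_2>r_1$, and so $r_2=(1+r_2)t_2\ge\kappa r_1+(\kappa-1)\eta$. By (\ref{R}), the positivity of $R_{h/\chi}(0)$, $R_h(jr_1)$ and $R_{h/\chi}(\eta r_3/4)$ implies
\begin{subequations}
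\begin{align}
\chi\eta r_2&<hr_3,\label{n1}\\
h(j-1)(j+\nu)&<j(j+r_2)\qquad(j>1),\label{n2}\\
3\chi\eta(\eta r_3+4r_1r_2)&<4hr_1(4r_3+\eta).\label{n3}
\end{align}
\end{subequations}
For $j=2$, (\ref{n2}) gives $h\nu<4(1+r_2)$. Together with (\ref{n1}) and $h<1$, this yields
\begin{equation}\label{n4}
(\chi\eta)^2<\frac{4r_1(1+r_2)}{r_2^2}\le\frac{4t_1}{t_2^2}.
\end{equation}
By (\ref{n1}), $\chi\eta r_1/r_3<1$. Dropping the term $4r_1r_2$ in (\ref{n3}) then yields
\begin{equation}\label{n5}
3(\chi\eta)^2<16\chi r_1+4 .
\end{equation}

\emph{Step 3: the bound $\epsilon_{IEC}\le6/N$.} It suffices to show that $N\eta<3$. For $\chi\le\sqrt\kappa$, this follows from $\eta<1/\kappa$.

Let $\sqrt\kappa\le\chi\le\kappa^2$. By (\ref{rel}), $t_2^2\ge4\kappa(\kappa-1)t_1\eta$. So (\ref{n4}) gives $\kappa(\kappa-1)\chi^2\eta^3<1$. If $\kappa\ge2$, then $(N\eta)^3<2$. If $\kappa<2$, then $N\eta\le\kappa^2\eta<2$.

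Let $\chi\ge\kappa^2$, so that $\chi\ge N$, and suppose $N\eta\ge3$. From (\ref{n4}) and $t_2\ge\kappa t_1$ we get $t_1<4/(\kappa\chi\eta)^2<1/2$. Hence $r_1<8/(\kappa\chi\eta)^2$. By (\ref{n5}), $(\chi\eta)^2<8\chi r_1$. These give $(N\eta)^4=\kappa^2\chi^3\eta^4<64$, a contradiction.

\emph{Step 4: the upper bounds in (\ref{asym}).} In all three regimes $N\to\infty$, so $\epsilon=(2+o(1))\eta$. The first bound follows from $\eta<1/\kappa$. In the other two regimes we may assume $\eta\ge1/(12N)$. Then (\ref{n4}) gives $t_2<4/(\kappa\chi^2\eta^2)\to0$, so $r_2\to0$.

In the second regime, $\kappa\to\infty$. Use (\ref{n2}) with $j=3$, and $3+\nu\ge2\sqrt{3\nu}$, to get $h^2\nu\le27/16+o(1)$. Squaring (\ref{n1}) and using $r_2^2\ge4\kappa(\kappa-1)r_1\eta$ gives $4\kappa(\kappa-1)\chi^2\eta^3<h^2\nu$. Thus $N\eta\le3/4+o(1)$.

In the third regime, use (\ref{n2}) with $j=4$, and $4+\nu\ge3(4\nu)^{1/3}$, to get $h^3\nu\le1024/729+o(1)$. Here $\chi\eta\to\infty$. So (\ref{n5}) gives $\chi r_1\to\infty$, and then (\ref{n1}) gives $\eta/r_3\to0$. By the arithmetic-geometric mean inequality and $r_2\ge\kappa r_1$,
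\[
\eta r_3+4r_1r_2\ge3\big(4\eta r_3\kappa^2r_1^4\big)^{1/3}.
\]
Insert this in (\ref{n3}) and cube both sides. The result is $(N\eta)^4\le(1024/729+o(1))\,h^3\nu$. Thus $N\eta\le32/27+o(1)$.

\emph{Step 5: attainment in (\ref{asym}).} Take any $\eta\in(0,1)$ and $r_1,\nu,h>0$ for which the right side of (\ref{rel}) is less than one. These values determine in turn $\tau$, $\alpha$, $\beta/\gamma$ and $\gamma$, all positive, so we may choose them freely. Put
\[
X=\chi\eta r_2/r_3,\qquad Z=\sqrt\chi\,(\eta r_3/r_1-r_2).
\]
Conditions (\ref{IEC}) at $\sU$ and $\sL$ become $X<h<1$ and
\begin{equation}\label{scaled}
h(\nu-1)+\frac Z{\sqrt\chi}<2\sqrt{\nu(1-h)\Big(h-\frac X\chi\Big)},\qquad
\frac{h(\nu-1)}{\sqrt\chi}+Z<2\sqrt{\nu\Big(1-\frac h\chi\Big)(h-X)} .
\end{equation}
Set $\eta=\theta/N$ with a fixed $\theta>0$. We show that these conditions eventually hold whenever $\theta$ is below the bound of Step 4.

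In the first regime, let $\theta<1$, $r_1=(1-\theta)/(2\kappa)$, $\nu=1$ and $h=1/2$. Then $t_2\to(1+\theta)/2<1$, $X\to0$, and eventually $Z<0$. So (\ref{scaled}) eventually holds.

In the second regime, let $\theta<3/4$, $r_1=\eta$ and $\nu=3$. Then $r_2\sim2\kappa\eta\to0$, $X\to2\theta^{3/2}/\sqrt3<3/4$, and $Z\le\sqrt{3\chi\eta}\to0$. Fix $h$ strictly between $\lim X$ and $3/4$. Since $\chi\to\infty$ and $2h<2\sqrt{3h(1-h)}$, (\ref{scaled}) eventually holds.

In the third regime, let $\theta<32/27$, $r_1=8/(9\kappa\sqrt\chi)$ and $\nu=2$. Then $r_2\sim8/(9\sqrt\chi)$, and
\[
X\to\tfrac23\theta<\tfrac{64}{81},\qquad Z\to\tfrac32\theta-\tfrac89<\tfrac89=2\sqrt{2\big(\tfrac89-\tfrac{64}{81}\big)} .
\]
Fix $h<8/9$ so close to $8/9$ that $\lim X<h$ and $\lim Z<2\sqrt{2(h-\lim X)}$. Since also $h<2\sqrt{2h(1-h)}$, (\ref{scaled}) eventually holds.

Letting $\theta$ increase to $1$, $3/4$ and $32/27$, respectively, proves (\ref{asym}). \eop

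\begin{thebibliography}{99}
\bibitem{LS} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, no.~6, 1998.
\bibitem{CJB} P. Cisneros-Velarde, S. Jafarpour, and F. Bullo, ``A contraction analysis of primal-dual dynamics in distributed and time-varying implementations,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~7, 2022.
\bibitem{Dirren} C. Dirren, M. Bianchi, P. D. Grontas, J. Lygeros, and F. D\"orfler, ``Contractivity and linear convergence in bilinear saddle-point problems: An operator-theoretic approach,'' in \emph{Proc. AISTATS}, 2025.
\bibitem{SSS} Y. Su, Y. Shi, and C. Sun, ``Contraction analysis on primal-dual gradient optimization,'' arXiv:1907.10171, 2019.
\bibitem{QL} G. Qu and N. Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Syst. Lett.}, vol.~3, no.~1, 2019.
\bibitem{AS} S. A. Alghunaim and A. H. Sayed, ``Linear convergence of primal-dual gradient methods and their performance in distributed optimization,'' \emph{Automatica}, vol.~117, 109003, 2020.
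\bibitem{LiLin} H. Li and Z. Lin, ``Revisiting EXTRA for smooth distributed optimization,'' \emph{SIAM J. Optim.}, vol.~30, no.~3, 2020.
\bibitem{VSL} B. Van Scoy, J. W. Simpson-Porco, and L. Lessard, ``Automated Lyapunov analysis of primal-dual optimization algorithms: An interpolation approach,'' in \emph{Proc. IEEE CDC}, 2023.
\bibitem{ZWLG} G. Zhang, Y. Wang, L. Lessard, and R. B. Grosse, ``Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{Oz} I. K. Ozaslan, W. Wu, J. Chen, T. T. Georgiou, and M. R. Jovanovi\'c, ``Automated algorithm design for convex optimization problems with linear equality constraints,'' arXiv:2509.20746, 2025.
\bibitem{Salim} A. Salim, L. Condat, D. Kovalev, and P. Richt\'arik, ``An optimal algorithm for strongly convex minimization under affine constraints,'' in \emph{Proc. AISTATS}, 2022.
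\bibitem{LG} M. Li and P. Grigas, ``Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling,'' arXiv:2602.23727, 2026.
\bibitem{CSR} L. Condat, A. Sadiev, and P. Richt\'arik, ``A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization,'' arXiv:2604.09245, 2026.
\bibitem{DKJ} N. K. Dhingra, S. Z. Khong, and M. R. Jovanovi\'c, ``The proximal augmented Lagrangian method for nonsmooth composite optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~7, 2019.
\bibitem{DHDJ} D. Ding, B. Hu, N. K. Dhingra, and M. R. Jovanovi\'c, ``An exponentially convergent primal-dual algorithm for nonsmooth composite minimization,'' in \emph{Proc. IEEE CDC}, 2018.
\bibitem{ML} M. Meng and X. Li, ``Aug-PDG: Linear convergence of convex optimization with inequality constraints,'' arXiv:2011.08569, 2020.
\bibitem{LZN} M. Li, L. Zhu, and M. Nagahara, ``A common Lyapunov matrix approach to the exponential stability of augmented primal-dual gradient flow as LPV systems,'' arXiv:2604.15624, 2026.
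\bibitem{TCX} Q. Tian, L. Chai, and J. Xu, ``Exact worst-case convergence rates of distributed gradient tracking methods,'' arXiv:2607.23601, 2026.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, no.~1, 2016.
\bibitem{Rantzer} A. Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Syst. Control Lett.}, vol.~28, no.~1, 1996.
\bibitem{PD} A. Packard and J. Doyle, ``Quadratic stability with real and complex perturbations,'' \emph{IEEE Trans. Autom. Control}, vol.~35, no.~2, 1990.
\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' arXiv:2307.11291, 2023.
\bibitem{Nes} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\end{thebibliography}
\end{document}
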